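\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yn}{\mathbf{y^n}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\UP}{\overline{\Pi}_{\mathbf{y^n}}}
\newcommand{\IDM}{\mathrm{IDM}}

\title{Admissible Conformal Predictors are Tropical and Consonant}
\author{Claude}
\date{Autonomous unpublished manuscript}

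\begin{document}

\begin{abstract}
Caprio, Sale and H\"ullermeier asked which non-conformity measures give the smallest conformal prediction regions, and whether {\em consonance}, the assumption that turns a conformal transducer into a credal set, stands in the way of minimality. Call a predictor {\em admissible} if no valid predictor improves its expected size under all i.i.d.\ laws at once. We prove that, on a finite space, a conformal predictor is admissible if and only if, up to ties, it ranks the observations by the leave-one-out values of a strict tropical mixture, a max-plus analogue of de Finetti's formula. When size is averaged over the significance levels, every admissible continuous non-conformity measure on a separable metric space is automatically consonant. On a compact space, the credal sets of these measures intersect exactly in the Imprecise Dirichlet Model of strength one. The same method gives inadmissibility results for data splitting and for kernel scores that are not positive definite.
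\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:intro}

Conformal prediction (CP) \citep{vovk2005} turns any non-conformity measure $\Psi$, that is, any way of scoring how strange an observation looks among the others, into prediction regions whose coverage is guaranteed under exchangeability. The guarantee is the same for every $\Psi$, but the size of the regions is not. Since a score that is excellent under one distribution can be poor under another, the basic question is which scores cannot be improved under all distributions at once.

CP also has an imprecise probabilistic side. If the conformal transducer $\pi$ attains the value $1$, a property called \textit{consonance}, then it defines a credal set \citep{cella2022}, and the conformal regions are the Imprecise Highest Density Regions of that set \citep{caprio2025}. \citet[Sections 2.2, 5.2 and 6]{caprio2025} leave four questions open. Which $\Psi$ gives the smallest regions? Does consonance keep the credal set from being minimal in size? Where does the true distribution lie with respect to the credal set? Is there an algebraic version of CP, as the tropical additivity of consonant plausibilities suggests?

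In this work we answer these questions together, reading ``minimal'' as \textit{admissible} for expected size. Our results are the following.

\begin{itemize}
\setlength\itemsep{0.4em}
\item On a finite space we find all the admissible conformal predictors, for every sample size, at a single level or on average over levels (Theorem \ref{thm:main}). Up to ties, they score an observation by deleting it and evaluating a strict \textit{tropical mixture} $\max_j\sum_i f_j(y_i)$ on the remaining ones.
\item On a general space, a continuous score that is admissible on average over levels is consonant (Theorem \ref{thm:cons}). So minimality implies consonance. Moreover, the credal set contains the Imprecise Dirichlet Model (IDM) of \citet{walley1996} with strength one. On a compact space, the IDM is exactly the part that all these credal sets have in common (Theorem \ref{thm:idm}).
\item On a finite space, an admissible score without ties between labels puts the true distribution, asymptotically, at a vertex of the credal set (Proposition \ref{prop:geometry}). Consonance alone does not even keep the truth close to that set.
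\item On a torus, the kernel density score is admissible for the Gaussian kernel. It is inadmissible in large samples if the kernel has a negative Fourier coefficient at a nonzero frequency, as the Epanechnikov kernel does (Proposition \ref{prop:kernel}). Under a mild condition, inductive CP with a learned score is inadmissible (Proposition \ref{prop:split}).
\end{itemize}

The closest earlier work is that of \citet{hoff2023}, who shows that the posterior predictive density is the conformity score that minimizes the prior expected size; \citet{bersson2023} apply this to multinomial data. \citet{vovk2017} and \citet{tibshirani2026} find the best score for a known distribution. These results start from a prior or a distribution and produce a score. We start from a score and decide, from its rankings alone, whether it can be uniformly improved. \citet{vovk2025} proves that inductive CP is inadmissible in a different sense, in which competitors need only be valid under i.i.d.\ laws; ours keep the full exchangeable guarantee. \citet{polson2026} study admissibility within a declared class of regions, by default those built from one fixed score. Our proofs adapt classical ideas: separation arguments for complete classes \citep{wald1950}, and the link between admissible tests and convex acceptance regions in exponential families \citep{birnbaum1955,stein1956,matthes1967}.

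We proceed as follows. Section \ref{sec:prelim} fixes the notation. Section \ref{sec:tropical} relates tropical mixtures to transductive CP (TCP), and Section \ref{sec:adm} defines admissibility. Section \ref{sec:main} proves the main results and their consequences. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Conformal Prediction}\label{sec:cp}

Let $\Y$ be a separable metric space, and $\Delta_\Y$ the set of its Borel probability measures. Sizes are measured by a finite Borel measure $\lambda$ that is positive on nonempty open sets. On a finite $\Y$ every function is continuous. The sample size $n\geq1$ is fixed, and $N=n+1$. We write $\yn$ for a point of $\Y^n$, $\by$ for a point of $\Y^N$, and $\by_{-i}$ for $\by$ without its $i$-th entry.

A \textit{non-conformity measure}, or score, is a measurable $\Psi:\Y^n\times\Y\to\R$ that is symmetric in its first $n$ arguments. For $\by\in\Y^N$, put
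\begin{equation*}
T_i=\Psi(\by_{-i},y_i),\qquad
\gamma_i=\frac{\#\{j:T_j>T_i\}}{N},\qquad
\pi_i=\frac{\#\{j:T_j\geq T_i\}}{N}.
\end{equation*}
The \textit{conformal transducer} $\pi(y,\yn)$ is the value of $\pi_N$ at $\by=(\yn,y)$. The conformal prediction region is $\mathscr{R}_\alpha(\yn)=\{y:\pi(y,\yn)>\alpha\}$.

We compare CP with all the procedures, randomized or not, that output nested regions. A \textit{predictor} is a jointly measurable function $\phi_\alpha(y,\yn)\in[0,1]$ that is symmetric in $\yn$, and nonincreasing and right-continuous in $\alpha\in(0,1)$. It gives the probability that $y$ belongs to the region of level $\alpha$; with one uniform random variable $U$, the regions $\{y:\phi_\alpha(y,\yn)>U\}$ are nested. Symmetry is no restriction, since shuffling an exchangeable sample changes neither coverage nor expected size.

Write $\phi_{\alpha,i}(\by)=\phi_\alpha(y_i,\by_{-i})$. The predictor is \textit{valid} if
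\begin{equation}\label{eq:valid}
\sum_{i=1}^N\phi_{\alpha,i}(\by)\geq N(1-\alpha)\qquad\text{for all }\by\text{ and }\alpha,
\end{equation}
and \textit{exact} if equality always holds. Condition \eqref{eq:valid} is equivalent to coverage at least $1-\alpha$ under every exchangeable law on $\Y^N$: for necessity, consider the uniform law on the reorderings of $\by$.

The \textit{smoothed conformal predictor} $\phi^\Psi$ \citep{vovk2005} breaks ties at random, by drawing the $p$-value uniformly from $[\gamma_N,\pi_N]$. That is,
\begin{equation}\label{eq:smooth}
\phi^\Psi_{\alpha,i}(\by)=\min\left\{1,\max\left\{0,\frac{\pi_i-\alpha}{\pi_i-\gamma_i}\right\}\right\}.
\end{equation}
It is exact, because the distinct intervals $[\gamma_i,\pi_i]$ tile $[0,1]$, and one of length $k/N$ is shared by $k$ indices. Notice that $\phi^\Psi_\alpha(y,\yn)>0$ if and only if $y\in\mathscr{R}_\alpha(\yn)$.

\subsection{Imprecise Probabilities}\label{sec:ip}

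Score $\Psi$ is \textit{consonant} if $\sup_y\pi(y,\yn)=1$ for every $\yn$. In that case $\UP(A)=\sup_{y\in A}\pi(y,\yn)$, with $\UP(\emptyset)=0$, is a plausibility function \citep{cella2022}. Its credal set is
$$\mathcal{M}(\UP)=\{P\in\Delta_\Y:P(A)\leq\UP(A)\text{ for all Borel }A\}.$$

The \textit{Imprecise Dirichlet Model} of strength one \citep{walley1996,benavoli2015} updates all the Dirichlet process priors of concentration one. Its predictive credal set is
\begin{equation*}
\IDM(\yn)=\left\{\frac{\delta_{y_1}+\dots+\delta_{y_n}+Q}{n+1}:Q\in\Delta_\Y\right\}.
\end{equation*}
It contains the empirical distribution $\hat P$ of $\yn$, and it involves no score.

Let $\nu$ be a probability measure on $(0,1)$ that weighs the significance levels. The \textit{size} of a predictor and its \textit{expected size} under i.i.d.\ sampling from $P$ are
\begin{equation*}
v_\phi(\yn)=\iint\phi_\alpha(y,\yn)\,\lambda(\dd y)\,\nu(\dd\alpha),\qquad
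L_\phi(P)=\int v_\phi\,\dd P^n .
\end{equation*}
For $\nu=\delta_\alpha$, we obtain the volume of one region. For uniform $\nu$ and unsmoothed regions, we obtain $\int\UP(\{y\})\lambda(\dd y)$. This is the mean volume of a focal set, and it grows with the credal set. It is the S criterion of \citet{vovk2017}; see \citet{chau2026} for related measures of the size of conformal credal sets.

We call $\nu$ \textit{exhaustive} if it gives positive mass to each interval $(\frac{r-1}{N},\frac{r+1}{N})$, $r=1,\dots,n$. The uniform laws on $(0,1)$ and on $\{1/N,\dots,n/N\}$ are exhaustive.

\section{Relationship between Tropical Mixtures and TCP}\label{sec:tropical}

The tendency of a predictor to exclude $y_i$ while including $y_j$ is measured by
\begin{equation*}
D_{ij}(\by)=\int\bigl(1-\phi_{\alpha,i}(\by)\bigr)\,\phi_{\alpha,j}(\by)\,\nu(\dd\alpha),\qquad i\neq j .
\end{equation*}
Let $\phi=\phi^\Psi$. By \eqref{eq:smooth}, $D_{ij}$ takes finitely many values, and it is positive if and only if $\nu(\{\alpha:\gamma_i<\alpha<\pi_j\})>0$. If $T_i<T_j$, this interval is empty. If $T_i\geq T_j$, its endpoints are multiples of $1/N$ at distance at least $2/N$. Hence
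\begin{equation}\label{eq:overlap}
D_{ij}(\by)>0\implies T_i\geq T_j,\quad\text{and the converse holds if $\nu$ is exhaustive.}
\end{equation}

\begin{definition}[Following a Potential]\label{def:follow}
A \textit{potential} is a symmetric measurable function $\Phi:\Y^n\to\R$. A predictor \textit{follows} $\Phi$ if, for all $\by$ and all $i\neq j$,
$$D_{ij}(\by)>0\implies\Phi(\by_{-j})\leq\Phi(\by_{-i}).$$
\end{definition}

A potential is itself a score, with $T_i=\Phi(\by_{-i})$: an observation is strange if the others have a high potential without it. If an exact predictor follows $\Phi$, then, for each $\by$ and $\nu$-almost every $\alpha$, it spends its total inclusion probability $N(1-\alpha)$ on the entries of $\by$ in increasing order of this score. It is therefore the conformal predictor of $\Phi$ with some rule for ties. By \eqref{eq:overlap}, $\phi^\Psi$ follows $\Phi$ whenever
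\begin{equation}\label{eq:refine}
\Phi(\by_{-j})>\Phi(\by_{-i})\implies\Psi(\by_{-j},y_j)>\Psi(\by_{-i},y_i)\qquad\text{for all }\by,i,j,
\end{equation}
and \eqref{eq:refine} is also necessary if $\nu$ is exhaustive.

The next lemma is the Neyman--Pearson argument of \citet{hoff2023}, in the form that we need.

\begin{lemma}[Weighted Optimality]\label{lem:bayes}
Let $\phi$ be an exact predictor that follows a bounded potential $q\geq0$. Then $\int(v_{\phi'}-v_\phi)\,q\,\dd\lambda^n\geq0$ for every valid predictor $\phi'$.
\end{lemma}

\begin{proof}
Put $q_i=q(\by_{-i})$. By the symmetry of $\lambda^N$, the integral equals
$$\frac1N\iint\sum_{i=1}^Nq_i\,(\phi'_{\alpha,i}-\phi_{\alpha,i})\,\nu(\dd\alpha)\,\lambda^N(\dd\by).$$
Fix $\by$. For $\nu$-almost every $\alpha$, we have $(1-\phi_{\alpha,i})\phi_{\alpha,j}=0$ whenever $q_j>q_i$. For such an $\alpha$, let $t=\max\{q_j:\phi_{\alpha,j}>0\}\geq0$. Then $\phi_{\alpha,i}=0$ if $q_i>t$, and $\phi_{\alpha,i}=1$ if $q_i<t$. Therefore
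$\sum_iq_i(\phi'_{\alpha,i}-\phi_{\alpha,i})\geq t\sum_i(\phi'_{\alpha,i}-\phi_{\alpha,i})\geq0$,
by the validity of $\phi'$ and the exactness of $\phi$.
\end{proof}

A finite mixture of i.i.d.\ laws has a density of the form $\sum_j\prod_if_j(y_i)$. Replacing sums and products by the tropical operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$ gives the potentials that we are after.

For a finite set $F\subseteq\Y$, we identify a symmetric function on $F^n$ with a function of the \textit{bag} $S=(S_a)_{a\in F}$ of the sample, where $S_a$ counts the copies of $a$. Thus $S+a-b$ is the bag with one more $a$ and one fewer $b$.

\begin{definition}[Tropical Mixture]\label{def:trop}
A \textit{tropical mixture} is a potential of the form
$$\Phi(\yn)=\bigoplus_{j=1}^J\bigotimes_{i=1}^nf_j(y_i)=\max_{1\leq j\leq J}\sum_{i=1}^nf_j(y_i),$$
with real-valued $f_1,\dots,f_J$. On a finite set $F$, it is \textit{strict} if, for each bag of size $n$, some term attains the maximum at that bag and at no other.
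\end{definition}

If $-f_j$ is the loss of a model $j$, then $-\Phi$ is the total loss of the best model. An observation is the stranger, the more this loss drops when the observation is deleted.

\begin{lemma}[Strict Tropical Mixtures are Strictly Convex]\label{lem:convex}
For a function $\Phi$ on the bags of size $n$ over a finite set $F$, the following are equivalent.
\begin{itemize}
\item[(i)] $\Phi(S)<\sum_kt_k\Phi(S^k)$ whenever $S=\sum_kt_kS^k$ is a convex combination of bags $S^k\neq S$.
\item[(ii)] For every bag $S$ there is $\ell\in\R^F$ such that
\begin{equation}\label{eq:subgrad}
\Phi(S')>\Phi(S)+\langle\ell,S'-S\rangle\qquad\text{for all bags }S'\neq S.
\end{equation}
\item[(iii)] $\Phi$ is a strict tropical mixture.
\end{itemize}
\end{lemma}

\begin{proof}
All bags have size $n$, so every affine function of the bag can be written as $\sum_if(y_i)$. This shows that (ii) and (iii) are equivalent. Averaging \eqref{eq:subgrad} gives (i).

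Assume (i) and fix $S$. The convex hull of the points $(S'-S,\Phi(S')-\Phi(S))$, $S'\neq S$, is compact and misses the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives $u\in\R^F$ and $c\geq0$ with $\langle u,S'-S\rangle+c(\Phi(S')-\Phi(S))>0$ for all $S'\neq S$. These are finitely many strict inequalities, so we may take $c>0$. Then $\ell=-u/c$ satisfies \eqref{eq:subgrad}.
\end{proof}

\section{Admissible Predictors}\label{sec:adm}

\begin{definition}[Admissibility]\label{def:adm}
A valid predictor $\phi'$ \textit{dominates} a valid predictor $\phi$ if $L_{\phi'}(P)\leq L_\phi(P)$ for all $P\ll\lambda$, with strict inequality for at least one such $P$. A valid predictor that is not dominated is \textit{$\nu$-admissible}. A score $\Psi$ is $\nu$-admissible if $\phi^\Psi$ is.
\end{definition}

Smoothing only shrinks the regions. Hence, if $\Psi$ is not admissible, the unsmoothed regions $\mathscr{R}_\alpha$ are dominated as well.

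{\bf Example.} Let $\Y=\{0,1\}$ with the counting measure, $n=2$ and $\nu=\delta_{2/3}$. Let $\Psi(\yn,y)$ be the number of copies of $y$ in $\yn$. After the sample $(0,1)$, both labels have $\pi=2/3$, so consonance fails and the region is empty. After $(0,0)$ or $(1,1)$, the region contains the unseen label. The smoothed predictor of $-\Psi$ drops the unseen label in the last two cases, includes each label with probability $1/2$ in the first, and is otherwise the same. With $p=P(\{1\})$, the expected size changes by
$$2p(1-p)-p^2-(1-p)^2=-(2p-1)^2 .$$
An empty region at one sample has to be paid for at the neighboring samples, and no i.i.d.\ law makes this profitable. \hfill$\blacktriangle$

{\bf Possible Criticism of Admissibility.} It says nothing about how large an improvement is, and the dominating predictor may be randomized. It also depends on our choice of size; the diameter of a credal set, for instance, would pose a different problem. On the other hand, admissibility requires no prior and no model, which suits a distribution-free method.

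\section{Characterizing the Admissible Predictors}\label{sec:main}

We first generalize the trade made in the Example. Let $F\subseteq\Y$ be finite. An \textit{exchange} is a triple $(B,a,b)$, where $B$ is a bag of size $N$ over $F$, and $a\neq b$ both occur in $B$. Let $\by$ be an ordering of $B$ with $y_i=a$ and $y_j=b$. The exchange is \textit{available} to $\phi$ if $D_{ij}$ is bounded away from zero on a neighborhood of $\by$ in $\Y^N$. By symmetry, this does not depend on the choice of $\by$, $i$ and $j$.

On a discrete space, availability just means that $D_{ij}(\by)>0$. If $\Psi$ is continuous and $\nu$ is exhaustive, then strict inequalities between scores persist near $\by$. As $D_{ij}$ takes finitely many values, \eqref{eq:overlap} gives
\begin{equation}\label{eq:avail}
a\text{ has a strictly larger score than }b\text{ in }B\implies(B,a,b)\text{ is available to }\phi^\Psi.
\end{equation}

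Consider the homogeneous polynomials of degree $n$ in $x=(x_a)_{a\in F}$, and write $x^S=\prod_ax_a^{S_a}$. Let $\mathcal{C}$ be the cone of those that are nonnegative on $[0,\infty)^F$.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $\phi$ be $\nu$-admissible, and let $F\subseteq\Y$ be finite. There is a linear functional $\Lambda$, positive on $\mathcal{C}\setminus\{0\}$, such that $\Phi(S)=\Lambda(x^S)$ is a strict tropical mixture on $F$, and
\begin{equation}\label{eq:exchange}
\Phi(B-b)\leq\Phi(B-a)\qquad\text{for every available exchange }(B,a,b).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be the cone of the polynomials
\begin{equation}\label{eq:H}
H(x)=\sum_{e=(B,a,b)}c_e\bigl(x^{B-a}-x^{B-b}\bigr),\qquad c_e\geq0,
\end{equation}
where the sum runs over the available exchanges. We show that a positive multiple of each $H\in\mathcal{E}$ is the change in expected size produced by a valid modification of $\phi$.

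Choose disjoint open balls $O_a$ around the points $a\in F$, and put $w_a=\lambda(O_a)>0$. Say that $\by\in\Y^N$ has \textit{type} $B$ if it has $B_a$ entries in $O_a$ for each $a$. There are finitely many exchanges. So, for small enough balls, there is $\eta>0$ such that $D_{ij}(\by)\geq\eta$ whenever $\by$ has type $B$, $y_i\in O_a$, $y_j\in O_b$ and $e=(B,a,b)$ is available. In that situation put
$$t_{ij}(\by)=\frac{\epsilon\,c_e}{m_B\,B_aB_b\,D_{ij}(\by)},\qquad\text{where}\quad m_B=n!\prod_{z\in F}\frac{w_z^{B_z}}{B_z!},$$
and otherwise put $t_{ij}(\by)=0$. Take $\epsilon>0$ so small that $\sum_{i,j}t_{ij}\leq1$ everywhere, and define
\begin{equation*}
\phi'_{\alpha,k}=\phi_{\alpha,k}+\sum_jt_{kj}(1-\phi_{\alpha,k})\phi_{\alpha,j}-\sum_it_{ik}(1-\phi_{\alpha,i})\phi_{\alpha,k},\qquad k=1,\dots,N.
\end{equation*}
The vector $(\phi'_{\alpha,k})_k$ is a convex combination, with weights that do not depend on $\alpha$, of $(\phi_{\alpha,k})_k$ and of the vectors obtained from it by one replacement
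$$(\phi_{\alpha,i},\phi_{\alpha,j})\longmapsto\bigl(1-(1-\phi_{\alpha,i})(1-\phi_{\alpha,j}),\ \phi_{\alpha,i}\phi_{\alpha,j}\bigr).$$
A replacement preserves the range $[0,1]$, monotonicity and right-continuity in $\alpha$, and the sum of the entries. The construction also commutes with permutations of $\by$. Hence $\phi'_\alpha(y,\yn)\coloneqq\phi'_{\alpha,N}(\yn,y)$ is a valid predictor.

Let $P\in\Delta_\Y$ and $x_a=P(O_a)/w_a$. Exchange $e=(B,a,b)$ raises $\int\phi_{\alpha,N}\,\nu(\dd\alpha)$ by $\epsilon c_e/(m_BB_a)$ on the vectors of type $B$ with $y_N\in O_a$. These form a set of $(P^n\otimes\lambda)$-measure $m_BB_ax^{B-a}$. It lowers the same integral by $\epsilon c_e/(m_BB_b)$ on the vectors of type $B$ with $y_N\in O_b$, a set of measure $m_BB_bx^{B-b}$. Therefore
\begin{equation}\label{eq:change}
L_{\phi'}(P)=L_\phi(P)+\epsilon H(x).
\end{equation}

Suppose that $-H\in\mathcal{C}\setminus\{0\}$. Then $L_{\phi'}\leq L_\phi$. By homogeneity, $H(x)<0$ for some $x\geq0$ with $\sum_aw_ax_a=1$. The inequality is strict at the law with density $x_a$ on $O_a$, which contradicts admissibility. Thus $(-\mathcal{E})\cap\mathcal{C}=\{0\}$.

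The cone $-\mathcal{E}$ is finitely generated, and hence closed. Let $\mathcal{C}_1$ be the set of the elements of $\mathcal{C}$ with integral $1$ over the unit simplex. It is convex, and it is compact because the $L^1$ norm on the simplex is a norm on our finite-dimensional space. Strictly separating $-\mathcal{E}$ from $\mathcal{C}_1$ gives a linear $\Lambda$ that is nonnegative on $\mathcal{E}$ and positive on $\mathcal{C}\setminus\{0\}$. The first property is \eqref{eq:exchange}.

Finally, let $S=\sum_kt_kS^k$ be a convex combination of bags $S^k\neq S$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\sum_kt_kx^{S^k}-x^S\in\mathcal{C}\setminus\{0\}.
\end{equation}
Applying $\Lambda$ gives condition (i) of Lemma \ref{lem:convex}.
\end{proof}

\begin{remark}\label{rem:scope}
The modified predictor has the same coverage as $\phi$ under every exchangeable law, and \eqref{eq:change} holds for singular $P$ too. The proof uses the finiteness of $\lambda$ only to have $w_a<\infty$, and $L_\phi(P)<\infty$ when $P$ is carried by small balls around $F$. So Lemma \ref{lem:exchange}, and with it Theorem \ref{thm:cons} and Proposition \ref{prop:level} below, also hold for Lebesgue measure on $\R^d$, provided that $v_\phi$ is locally bounded.
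\end{remark}

\begin{theorem}[Admissible Predictors are Tropical]\label{thm:main}
Let $\Y$ be finite, let $\nu$ be arbitrary, and let $\phi$ be an exact predictor. The following are equivalent.
\begin{itemize}
\item[(a)] $\phi$ is $\nu$-admissible.
\item[(b)] $\phi$ follows $q_\mu(\yn)=\int\prod_{i=1}^n\frac{\dd P}{\dd\lambda}(y_i)\,\mu(\dd P)$ for a prior $\mu$ with full support on $\Delta_\Y$.
\item[(c)] $\phi$ follows a strict tropical mixture.
\end{itemize}
In particular, for exhaustive $\nu$, a score $\Psi$ is $\nu$-admissible if and only if \eqref{eq:refine} holds for a strict tropical mixture $\Phi$. This condition involves neither $\lambda$ nor $\nu$.
\end{theorem}

\begin{proof}
Take $F=\Y$, and identify $P$ with its density $x=\dd P/\dd\lambda$.

(a)$\Rightarrow$(b). Let $\Lambda$ be given by Lemma \ref{lem:exchange}. Predictor $\phi$ follows $S\mapsto\Lambda(x^S)$: use \eqref{eq:exchange} if $y_i\neq y_j$, and symmetry if $y_i=y_j$. Let $\mu_0$ be the uniform prior. Since $\mathcal{C}_1$ is compact, $\Lambda'(H)=\Lambda(H)-\epsilon\int H\,\dd\mu_0$ is nonnegative on $\mathcal{C}$ for some $\epsilon>0$. The evaluations $H\mapsto H(x)$ at densities $x$ form a compact set, and all of them give the value $1$ to $(\sum_a\lambda(\{a\})x_a)^n$. They therefore generate a closed convex cone, whose dual is $\mathcal{C}$. By the bipolar theorem, $\Lambda'$ is a nonnegative combination of evaluations. So $\Lambda$ is integration against a finite measure with full support, which we normalize.

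(b)$\Rightarrow$(c). The polynomial in \eqref{eq:amgm} has a positive $\mu$-integral. By Lemma \ref{lem:convex}, $q_\mu$ is a strict tropical mixture.

(c)$\Rightarrow$(a). Let $\phi$ follow the strict tropical mixture $\Phi$, and suppose that $\phi'$ dominates $\phi$. Let $h_S$ be the $\lambda^n$-integral of $v_{\phi'}-v_\phi$ over the samples with bag $S$. Then
$$L_{\phi'}(P)-L_\phi(P)=H(x)\coloneqq\sum_Sh_Sx^S,$$
so that $-H\in\mathcal{C}\setminus\{0\}$. Put $t=\max\{\Phi(S):h_S\neq0\}$. Predictor $\phi$ also follows the indicator of $\{\Phi\geq t\}$, so Lemma \ref{lem:bayes} gives $\sum_{S:\Phi(S)=t}h_S\geq0$. Not all the terms vanish, and hence $h_S>0$ for some $S$ with $\Phi(S)=t$.

Take $\ell$ as in \eqref{eq:subgrad} for this $S$. Every $S'\neq S$ with $h_{S'}\neq0$ satisfies $\langle\ell,S'-S\rangle<\Phi(S')-t\leq0$. For $x_a=e^{\beta\ell(a)}$, it follows that $H(x)/x^S\to h_S>0$ as $\beta\to\infty$. This contradicts $-H\in\mathcal{C}$.
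\end{proof}

The posterior predictive density of $y_i$ given $\by_{-i}$ is $1/q_\mu(\by_{-i})$ times a factor that does not depend on $i$. So (b) says that Hoff's construction produces all the admissible conformal predictors. Condition (c) removes the prior, and by \eqref{eq:subgrad} it is a finite system of linear inequalities.

For instance, the score $|\mathrm{mean}(\by_{-i})-y_i|$ ranks the observations as the convex potential $-\min_\theta\sum_i(y_i-\theta)^2$ does. On a finite grid, adding a small multiple of $\sum_aS_a^2$ makes this potential strictly convex. Hence the score is admissible there once ties are broken in favor of the more frequent value.

We now turn to consonance, on a general space.

\begin{theorem}[Admissible Scores are Consonant]\label{thm:cons}
Let $\nu$ be exhaustive, and let $\Psi$ be continuous and $\nu$-admissible. For every sample $\yn$ and every finite $F\supseteq\{y_1,\dots,y_n\}$, there is a linear order $\preceq$ on $F$ such that
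\begin{equation}\label{eq:plugin}
\pi(a,\yn)\geq\frac{1+\#\{i\leq n:y_i\preceq a\}}{n+1}\qquad\text{for all }a\in F.
\end{equation}
As a consequence, $\Psi$ is consonant, and $\IDM(\yn)\subseteq\mathcal{M}(\UP)$ for every $\yn$.
\end{theorem}

\begin{proof}
Let $\Phi$ be given by Lemma \ref{lem:exchange}, let $S$ be the bag of $\yn$, and take $\ell$ as in \eqref{eq:subgrad}. Order $F$ so that $\ell$ is nondecreasing. Fix $a\in F$, and put $B=S+a$. If $b\neq a$ is an observed value with $b\preceq a$, then
\begin{equation}\label{eq:key}
\Phi(B-b)>\Phi(S)+\ell(a)-\ell(b)\geq\Phi(B-a).
\end{equation}
So $(B,a,b)$ is not available. By \eqref{eq:avail}, the score of $b$ in $B$ is at least that of $a$. All the copies of $a$ in $B$ have the same score, and \eqref{eq:plugin} follows.

Let $A$ be a nonempty Borel set that contains $k$ of the $n$ observations, counted with multiplicity. We claim that $\UP(A)\geq(k+1)/N$. If $k=0$, this holds because $\pi\geq1/N$. Otherwise, apply \eqref{eq:plugin} to the $\preceq$-largest observation in $A$. The case $A=\Y$ is consonance. Every element of $\IDM(\yn)$ gives $A$ a probability of at most $(k+1)/N$, which proves the inclusion.
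\end{proof}

Thus a continuous score that fails to be consonant at a single sample can be improved under all distributions at once. Inequality \eqref{eq:plugin} bounds the transducer from below by an inductive one whose order is fitted on the same data. For kernel scores, related comparisons appear in the sandwiching lemma of \citet{lei2013}. There is also a version of Theorem \ref{thm:cons} for a user who cares about one level only. Call $\yn$ \textit{generic} if, for each $k\leq n$, the only tie among the scores of $(\yn,y_k)$ is $T_k=T_N$.

\begin{proposition}[An Admissible Region Covers its Own Sample]\label{prop:level}
Let $\Psi$ be continuous and $\delta_\alpha$-admissible. Suppose that $\Y$ is discrete, or that $\yn$ is a limit of generic samples. Then $\mathscr{R}_\alpha(\yn)$ contains at least $\min\{n,(1-\alpha)(n+1)\}$ of the $n$ observations.
\end{proposition}

\begin{proof}
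For continuous $\Psi$, the set $\{(y,\yn):\pi(y,\yn)>\alpha\}$ is closed. So the conclusion passes to limits, and we may assume that $\Y$ is discrete or that $\yn$ is generic.

Let $E=\{j\leq n:y_j\notin\mathscr{R}_\alpha(\yn)\}$, and suppose that $E\neq\emptyset$. Take $\Phi$, $S$ and $\ell$ as in the previous proof, with $F=\{y_1,\dots,y_n\}$. Let $a$ maximize $\ell$ over $\{y_j:j\in E\}$, and put $\by=(\yn,a)$, so that $\pi_N\leq\alpha$.

Suppose that $\pi_j>\alpha$ for some $j\in E$. Then $b=y_j\neq a$ and $D_{Nj}(\by)>0$. In the generic case, $\gamma_j$ and $\pi_j$ are constant near $\by$ and $\pi_N$ cannot increase, so $D_{Nj}$ is constant near $\by$. In both cases $(S+a,a,b)$ is available, which contradicts \eqref{eq:key}. Hence $\phi^\Psi_{\alpha,j}(\by)=0$ for all $j\in E\cup\{N\}$. By \eqref{eq:valid}, $|E|+1\leq\alpha N$, that is, $n-|E|\geq(1-\alpha)N$.
\end{proof}

\begin{corollary}[Consonance Costs Nothing]\label{cor:complete}
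Let $\Y$ be finite and $\nu$ exhaustive. For every valid predictor $\phi'$ there is a finite mixture $\phi=\sum_kt_k\phi^{\Psi_k}$, with every $\Psi_k$ admissible and consonant, such that $L_\phi(P)\leq L_{\phi'}(P)$ for all $P$.
\end{corollary}

\begin{proof}
There are finitely many smoothed conformal predictors. Let $\mathcal{V}$ be the convex hull of their size functions. For every valid $\phi'$, some $v\in\mathcal{V}$ satisfies $v\leq v_{\phi'}$. Otherwise, separating $\mathcal{V}$ from $\{v:v\leq v_{\phi'}\}$ would give a potential $q\geq0$ with $\int(v-v_{\phi'})q\,\dd\lambda^n>0$ for all $v\in\mathcal{V}$. This contradicts Lemma \ref{lem:bayes} for the conformal predictor of $q$.

The mixtures $\phi$ with $L_\phi\leq L_{\phi'}$ thus form a nonempty compact set. Choose one that minimizes $\int L_\phi\,\dd\mu_0$, where $\mu_0$ is the uniform prior. If a component of positive weight were dominated, then by the first paragraph it would be dominated by a mixture. Since expected sizes are continuous in $P$, substituting this mixture would lower the integral. So all the components are admissible, and they are consonant by Theorem \ref{thm:cons}.
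\end{proof}

\subsection{Varying the Non-conformity Measure}\label{sec:vary}

We now examine particular scores. We begin with a supply of admissible ones on a compact space $\Y$. Call $\kappa$ a \textit{universal kernel} if $\kappa(y,z)=\sum_{m\geq1}g_m(y)g_m(z)$ for continuous functions $g_m$ with $\sum_m\|g_m\|_\infty^2<\infty$, whose span is dense in $C(\Y)$. Such kernels exist because $C(\Y)$ is separable.

\begin{proposition}[Admissible Scores on a Compact Space]\label{prop:suff}
Let $\Y$ be compact, let $\kappa$ be a universal kernel, and let $f_1,\dots,f_J\in C(\Y)$. For every $\nu$, an exact predictor that follows
$$q(\yn)=\exp\Bigl(\frac12\sum_{i,k=1}^n\kappa(y_i,y_k)\Bigr)\sum_{j=1}^J\exp\Bigl(\sum_{i=1}^nf_j(y_i)\Bigr)$$
is $\nu$-admissible. In particular, for every $s\in C(\Y)$, the following score is $\nu$-admissible:
\begin{equation}\label{eq:kernelscore}
\Psi(\yn,y)=s(y)-\sum_{i=1}^n\kappa(y,y_i).
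\end{equation}
\end{proposition}

\begin{proof}
Let $\phi$ be exact and follow $q$, and let $\phi'$ be valid with $L_{\phi'}(P)\leq L_\phi(P)$ for all $P\ll\lambda$. We show that equality always holds. For $f\in C(\Y)$, write $\bar f=\sum_if(y_i)$. For $M\in\{0,1,\dots,\infty\}$, put
$$H_M(f)=\sum_{j=1}^J\int(v_{\phi'}-v_\phi)\exp\Bigl(\bar f+\bar f_j+\frac12\sum_{m>M}\bar g_m^2\Bigr)\dd\lambda^n .$$
Each $H_M$ is continuous in $f$, and $H_M(f)\to H_\infty(f)$ as $M\to\infty$. The $j$-th term of $H_\infty(f)$ is a positive multiple of $L_{\phi'}-L_\phi$ at the law with density proportional to $e^{f+f_j}$. So every such term is nonpositive.

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. Since $\mathbb{E}e^{\xi_mt}=e^{t^2/2}$, for finite $M$ we have
$$H_M(f)=\lim_{M'\to\infty}\mathbb{E}\,H_\infty\Bigl(f+\sum_{M<m\leq M'}\xi_mg_m\Bigr)\leq0,
\qquad
\mathbb{E}\,H_M\Bigl(\sum_{m\leq M}\xi_mg_m\Bigr)=H_0(0)\geq0,$$
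where the last inequality is Lemma \ref{lem:bayes}. Hence $H_M$ vanishes on the span of $g_1,\dots,g_M$. Letting $M\to\infty$, we see that $H_\infty$ vanishes on a dense subset of $C(\Y)$, and so everywhere. Thus $L_{\phi'}=L_\phi$ at all the laws with a positive continuous density. These are dense in total variation among the laws $P\ll\lambda$, which proves the first claim.

For the second, take $J=1$ and $f_1(y)=-s(y)-\kappa(y,y)/2$. Then $\log q(\by_{-i})-\Psi(\by_{-i},y_i)$ does not depend on $i$, so \eqref{eq:refine} holds.
\end{proof}

Replace $f_j$ by $\beta f_j$ and let $\beta\to\infty$. Then $\beta^{-1}\log q$ converges uniformly to $\max_j\sum_if_j(y_i)$. So, on a compact space, every tropical mixture of continuous functions is a uniform limit of admissible scores. We can also show that the inclusion in Theorem \ref{thm:cons} is the best possible.

\begin{theorem}[The Common Part of the Admissible Credal Sets]\label{thm:idm}
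Let $\Y$ be compact and $\nu$ exhaustive. For every sample $\yn$,
$$\bigcap_{\Psi}\mathcal{M}\bigl(\overline{\Pi}^{\Psi}_{\yn}\bigr)=\IDM(\yn),$$
where $\Psi$ ranges over the continuous $\nu$-admissible scores.
\end{theorem}

\begin{proof}
Theorem \ref{thm:cons} gives one inclusion. Conversely, let $P$ belong to the intersection, and let $a$ occur $S_a\geq1$ times in $\yn$. Fix $r>0$. Take \eqref{eq:kernelscore} with $s(y)=\mathrm{dist}(y,a)$, and with a universal kernel scaled so that $2n\|\kappa\|_\infty<r$. A candidate $y$ with $\mathrm{dist}(y,a)\geq r$ has a strictly larger score than the copies of $a$, so $\pi(y,\yn)\leq1-S_a/N$. Hence the open ball of radius $r$ around $a$ has $P$-probability at least $S_a/N$. Letting $r\to0$ gives $P(\{a\})\geq S_a/N$. Therefore $Q=NP-\sum_i\delta_{y_i}$ is a probability measure, and $P\in\IDM(\yn)$.
\end{proof}

Next, consider the kernel density score of \citet{lei2013}. Let $\Y=\R^d/\mathbb{Z}^d$ with Lebesgue measure. Let $\kappa:\Y\to\R$ be continuous and even, with Fourier coefficients $\hat\kappa(k)$, $k\in\mathbb{Z}^d$. Put $\Psi_\kappa(\yn,y)=-\sum_i\kappa(y-y_i)$.

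\begin{proposition}[Kernel Density Scores]\label{prop:kernel}
If $\hat\kappa(k)>0$ for all $k\neq0$, then $\Psi_\kappa$ is $\nu$-admissible for all $n$ and $\nu$. If $\hat\kappa(k)<0$ for some $k\neq0$, then, for all large $n$, $\Psi_\kappa$ is not $\nu$-admissible for any exhaustive $\nu$.
\end{proposition}

\begin{proof}
Adding a constant to $\kappa$ changes no ranking, so in the first case we may assume that $\hat\kappa(0)>0$ as well. Nonnegative Fourier coefficients of a continuous function are summable, by Fej\'er's theorem. Hence $\kappa(y-z)$ is a universal kernel, built from the functions $\hat\kappa(k)^{1/2}\cos(2\pi k\cdot y)$ and $\hat\kappa(k)^{1/2}\sin(2\pi k\cdot y)$. Proposition \ref{prop:suff} applies.

Suppose now that $\hat\kappa(k)<0$, with $k\neq0$. Let $F=(r^{-1}\mathbb{Z})^d/\mathbb{Z}^d$ and $G=(\kappa(a-b))_{a,b\in F}$. The vector $a\mapsto\cos(2\pi k\cdot a+\theta)$ is an eigenvector of $G$, with eigenvalue $\sum_{c\in F}\kappa(c)\cos(2\pi k\cdot c)$. For a large integer $r$, this eigenvalue is negative and the entries of the vector sum to zero. For a suitable $\theta$, no entry vanishes. Approximating by a rational vector and rescaling, we find $u\in\mathbb{Z}^F$ with
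$$\sum_au(a)=0\qquad\text{and}\qquad u(a)\,(Gu)(a)<0\quad\text{for all }a\in F.$$

Let $S^0$ be a bag of size $n$ over $F$ whose counts differ by at most one. The score of $a$ in a bag $B$ is $\kappa(0)-(GB)(a)$, and $G$ has constant row sums. So, if $B=S^0+tu+w$ with $\|w\|_1\leq\|u\|_1+1$, the score of $a$ equals $c_n-t(Gu)(a)$ up to an error bounded independently of $n$ and $t$. Here $c_n$ does not depend on $a$.

Fix an integer $t>0$ so large that, in all such bags, the points with $u>0$ have strictly larger scores than those with $u<0$, and that the reverse holds with $-t$ in place of $t$. Let $n$ be so large that all the counts of $S^0$ exceed $(t+1)\|u\|_\infty$. Suppose that $\Psi_\kappa$ is admissible, let $\Phi$ be given by Lemma \ref{lem:exchange}, and put $g(j)=\Phi(S^0+ju)$ for $|j|\leq t+1$.

We can pass from $S^0+tu$ to $S^0+(t+1)u$ in $\|u\|_1/2$ steps $S\mapsto S+a-b$ with $u(a)>0>u(b)$. By \eqref{eq:avail} and \eqref{eq:exchange}, no step increases $\Phi$. Hence $g(t+1)\leq g(t)$, and in the same way $g(-t-1)\leq g(-t)$. This is impossible, because the increments of $g$ are strictly increasing by Lemma \ref{lem:convex}.
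\end{proof}

The wrapped Gaussian kernel falls under the first case. On the circle, the Epanechnikov kernel $(1-y^2/h^2)_+$, $0<h\leq1/2$, has $\hat\kappa(k)=4h(\sin z-z\cos z)/z^3$, with $z=2\pi kh$. This is negative when $k$ is large and $kh$ is close to an integer. So, for any fixed bandwidth, the kernel falls under the second case. \citet{cline1988} found a similar role for the Fourier transform in density estimation under squared error.

We now consider inductive CP. Let $s:\Y^m\times\Y\to\R$ be continuous, with $1\leq m\leq n-2$. The \textit{split predictor} draws a training sequence $\mathbf{t}$ of $m$ observations at random without replacement. It then runs smoothed CP, with the score $s(\mathbf{t},\cdot)$, on the other $n-m$ observations. It is exact, and under i.i.d.\ sampling it has the same expected size as with a fixed split.

\begin{proposition}[Data Splitting is Inadmissible]\label{prop:split}
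Suppose that two training sequences rank two points in opposite ways: $s(\mathbf{t},a)>s(\mathbf{t},b)$ and $s(\mathbf{t}',a)<s(\mathbf{t}',b)$. Suppose also that one bag $W$ of size $n-2$ contains each of $\mathbf{t}$ and $\mathbf{t}'$, as can always be arranged if $2m\leq n-2$. If $\nu$ has full support, then the split predictor is not $\nu$-admissible.
\end{proposition}

\begin{proof}
Let $\by$ be an ordering of $W+2a+b$. Let $I$ be the positions of $\mathbf{t}$ within $W$, and let $i$ and $j$ be the positions of an added $a$ and of the added $b$. Any given training positions are drawn with the same probability $c>0$. So $D_{ij}\geq c^2D^I_{ij}$, where $D^I_{ij}$ refers to smoothed CP on the $N-m$ entries outside $I$, trained on those in $I$. Since $\nu$ is exhaustive for every sample size, $D^I_{ij}$ is bounded away from zero near $\by$, as in \eqref{eq:avail}. Thus $(W+2a+b,a,b)$ is available. Using $\mathbf{t}'$, so is $(W+a+2b,b,a)$.

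If the predictor were admissible, Lemma \ref{lem:exchange} would give a strictly convex $\Phi$ with $\Phi(W+2a)\leq\Phi(W+a+b)$ and $\Phi(W+2b)\leq\Phi(W+a+b)$. But $W+a+b$ is the midpoint of the other two bags.
\end{proof}

Finally, there is one setting in which the best score $\Psi^\star$ sought by \citet{caprio2025} exists for all $P$ at once. It is the frequency score of their three-label example, which gives the ``direct'' sets of \citet{bersson2023}. The proof is the usual argument for Muirhead's inequality.

\begin{proposition}[The Best Symmetric Score]\label{prop:freq}
Let $\Y$ be finite with the counting measure, and let $\Psi^\star(\yn,y)=-\#\{i:y_i=y\}$. For every $\nu$, $\Psi^\star$ is $\nu$-admissible. Moreover, $L_{\phi^{\Psi^\star}}(P)\leq L_\phi(P)$ for every $P$, and for every valid $\phi$ that is invariant under permutations of the labels.
\end{proposition}

\begin{proof}
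Condition \eqref{eq:refine} holds for the strictly convex potential $\sum_aS_a^2$, so Theorem \ref{thm:main} gives admissibility. Fix $P$, and let $q(S)$ be the average of $\prod_aP(\{\sigma(a)\})^{S_a}$ over all the permutations $\sigma$ of $\Y$. Then $L_\phi(P)=\int v_\phi\,q\,\dd\lambda^n$ for every invariant $\phi$. Potential $q$ is invariant, and it is convex by \eqref{eq:amgm}. If $1\leq B_a\leq B_b$, then $B-b$ lies on the segment joining $B-a$ to its image under the transposition of $a$ and $b$. Hence $q(B-b)\leq q(B-a)$. So $\phi^{\Psi^\star}$ follows $q$, and Lemma \ref{lem:bayes} concludes the proof.
\end{proof}

\subsection{Discussion}\label{sec:disc}

\citet[Section 4]{caprio2025} argue that a consonant conformal credal set contains the true distribution. Consonance alone does not ensure this, even approximately. The following example borrows the modular arithmetic of \citet{bian2023}.

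Let $\Y=\{1,2,3\}$ and $P=(0.2,0.3,0.5)$. Always give label $3$ the lowest score, so that consonance holds. Let label $1$ be stranger than label $2$ if $\by$ has an even number of $1$'s, and the reverse otherwise. If the sample count $S_1$ is odd, then $\pi(1,\yn)=(S_1+1)/N$ and $\pi(2,\yn)=(S_2+1)/N$. So, with probability tending to $1/2$, $\UP(\{1,2\})$ is close to $0.3$, whereas $P(\{1,2\})=0.5$.

Admissibility rules this out, and it tells us where the truth is. For a linear order $\preceq$ on a finite $\Y$, put $\pi_P^\preceq(a)=P(\{b:b\preceq a\})$. The credal set of this contour consists of the laws $Q$ with $Q(\{b:b\preceq a\})\leq\pi_P^\preceq(a)$ for all $a$. Only $P$ meets all these constraints with equality, so $P$ is one of its vertices.

\begin{proposition}[Position of the True Distribution]\label{prop:geometry}
Let $|\Y|=K$, let $\nu$ be exhaustive, and let $\Psi$ be $\nu$-admissible. Let $\mathbf{Y^n}$ be i.i.d.\ from $P$. Then
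$$\mathbb{E}\,d_{\mathrm{TV}}\bigl(P,\mathcal{M}(\overline{\Pi}_{\mathbf{Y^n}})\bigr)\leq\frac12\sqrt{\frac{K-1}{n}} .$$
If distinct labels never have equal scores in the same $\by$, then the sample-dependent order $\preceq$ of Theorem \ref{thm:cons}, with $F=\Y$, satisfies
$$\mathbb{E}\sum_aP(\{a\})\,\bigl|\pi(a,\mathbf{Y^n})-\pi_P^\preceq(a)\bigr|\leq\sqrt{\frac{K-1}{n}}+\frac{1}{2(n+1)} .$$
\end{proposition}

\begin{proof}
Put $p_a=P(\{a\})$, $\rho=\sum_ap_a^2$ and $\tau=d_{\mathrm{TV}}(P,\hat P)$. By the Cauchy--Schwarz inequality,
$$\mathbb{E}\tau\leq\frac12\sum_a\sqrt{\frac{p_a(1-p_a)}{n}}\leq\frac12\sqrt{\frac{K-1}{n}}.$$
The first claim follows, because $\hat P$ belongs to the credal set by Theorem \ref{thm:cons}.

By \eqref{eq:plugin}, $Z_a\coloneqq\pi(a,\mathbf{Y^n})-\pi_P^\preceq(a)\geq-\tau$, so $|Z_a|\leq Z_a+2\tau$. For every order, $\sum_ap_a\pi_P^\preceq(a)=(1+\rho)/2$. For $N$ i.i.d.\ observations, exchangeability and the assumption on ties give $\Pr[T_1\geq T_N]=(1+\rho)/2$. Therefore
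$$\mathbb{E}\sum_ap_aZ_a=\frac{1+n(1+\rho)/2}{N}-\frac{1+\rho}{2}=\frac{1-\rho}{2N},$$
and the second claim follows.
\end{proof}

Under these assumptions, and if all the labels have positive probability, the conformal contour thus approaches that of a credal set with the truth at a vertex. This explains the observation of \citet[Section 5.2]{caprio2025} that the truth is not the centroid.

The same authors ask how CP manages to learn from an apparently vacuous prior. Theorem \ref{thm:idm} gives a partial answer. Whatever admissible continuous score is used, every bound that the conformal credal set asserts is already implied by a Bayesian sensitivity analysis with Walley's near-ignorance priors of strength one. No larger predictive credal set has this property.

\section{Conclusion}\label{sec:concl}

We have characterized the conformal predictors on a finite space that cannot be uniformly improved: they are those that follow a strict tropical mixture. On general spaces, admissibility of a continuous score forces consonance, and it places the Imprecise Dirichlet Model inside the conformal credal set.

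Three problems remain open. First, on infinite spaces we have a necessary condition (Lemma \ref{lem:exchange}) and a sufficient one (Proposition \ref{prop:suff}), but no characterization. Second, we have not bounded from below the gain that is available over an inadmissible predictor, such as the split one. Third, we have worked without covariates. Our results apply to covariate--label pairs when size is measured by a fixed measure on the pairs, but they do not give consonance separately at each value of the covariate. It would be useful to know the admissible class when size is averaged over the unknown covariate distribution.

\end{document}
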